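# Prescribed Entries of Rectangular Matrix Products in the Low-Bandwidth Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the low-bandwidth model, each of $n$ computers sends and receives one $O(\log n)$-bit message per round. Gupta, Suomela, and Vahidi showed that for $d\le\sqrt n$, the product of an $n\times d$ matrix and a $d\times n$ matrix takes $\Theta(d\sqrt n)$ rounds under the best balanced division of the output. We ask what happens when each computer requests an *arbitrary* set of entries. The sets are known to everyone in advance. They may overlap, and they need not cover the product.

We define a combinatorial parameter $\rho$ that counts, up to a constant factor, the independent values in the most demanding request. Over semirings with $n^{\Theta(1)}$ elements, the complexity is $\Theta(\rho)$ whenever $\rho\ge d\sqrt n/2$. For $d\le\sqrt n$, this covers every way of distributing the whole product.

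Our main result is that $\rho$ continues to determine the complexity polynomially below $d\sqrt n$. Over fields with at most polynomially many elements, and over the Boolean semiring, the complexity is $\rho^{1\pm o(1)}$ whenever $d\le n^{3/4}$ and $\rho\ge\max\{\sqrt n,(d\sqrt n)^{4/5}\}$. For example, if $d=\sqrt n$, every computer can obtain any $O(n^{4/5})$ prescribed entries in $n^{4/5+o(1)}$ rounds. For some such requests, algorithms that only move input entries and partial sums need $\Omega(n^{14/15})$ rounds.

## 1 Introduction

This paper examines how the communication cost of a rectangular matrix product depends on which computer needs which entries.

### 1.1 Setting and Prior Work

We write $\langle n,d,n\rangle$ for the product $X=AB$, where $A$ is $n\times d$, $B$ is $d\times n$, and $d\le n$.

**Centralized setting.** Over fields, the whole product takes $n^{2+o(1)}$ operations for $d\le\sqrt n$. This follows from the rectangular extensions [3, 19] of the recent bound $\omega\le 9/4$ [17]. Computing only selected entries is less well understood. Alman and Vassilevska Williams [2] gave a truly subquadratic algorithm for sparse sets of entries of very thin products. For $d=\sqrt n$, Alman, Nogler, and Vassilevska Williams [1] compute any $n^{3/2}$ entries in $O(n^{1.9998})$ operations in characteristic zero. This is still far more than the number of entries requested.

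**Congested clique.** Censor-Hillel et al. [7] turned bilinear algorithms into distributed ones, and Le Gall [16] extended their method to rectangular matrices. With the current exponents, and after translation to the low-bandwidth model, Le Gall's algorithm computes all of $\langle n,d,n\rangle$ over fields in $n^{1+o(1)}$ rounds for $d\le n^{3/4}$.

**Low-bandwidth model.** Gupta, Suomela, and Vahidi [12] proved the bound $\Theta(d\sqrt n)$ for $d\le\sqrt n$. Their algorithm gives each computer a $\sqrt n\times\sqrt n$ block of $X$, and their lower bound holds for every fixed balanced division of $X$. In particular, fast matrix multiplication is of no use for their problem in this range.

An application, however, rarely lets us choose the output. Suppose computer $i$ is a node of a graph and needs the inner products of its vector with the vectors of its neighbors. It then needs a few scattered entries of row $i$, and most of $X$ is needed by nobody. This leads to our question:

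> If each computer requests an arbitrary set of entries, can we finish in the time that it takes to receive the information in the most demanding request?

### 1.2 Our Contributions

**Problem setting.** Computer $v$ must output $X_{ij}$ for all $(i,j)$ in a set $S_v\subseteq[n]\times[n]$. As in [12], the assignment of outputs is public. We call $(S_1,\dots,S_n)$ the *request pattern*.

A computer can learn an entry directly, or it can learn the corresponding row of $A$ and column of $B$. The cheapest combination of the two uses

$$\rho(S)=\min_{U,V\subseteq[n]}\Big(d\,(|U|+|V|)+|S\setminus(U\times V)|\Big)$$

values. We call $\rho=\max_v\rho(S_v)$ the *demand* of the pattern. A $\sqrt n\times\sqrt n$ block has $\rho(S)=\Theta(\min\{d\sqrt n,n\})$, while a subset of one row has $\rho(S)=|S|$.

The definition charges one unit for a directly delivered entry. Somebody must still compute that entry, and it depends on $2d$ inputs. The question is whether this work can be done within the same budget.

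**Results.** Table 1 lists our bounds.

| | Assumptions | Rounds | |
|---|---|---|---|
| Upper bound, semirings | $\rho\ge\sqrt n$ | $O(\rho+(d^2n\rho)^{1/3})$ | Theorem 6 |
| Upper bound, fields and Boolean | $d\le n^{3/4}$ | $(\rho+\sqrt n+(d\sqrt n)^{4/5})\,n^{o(1)}$ | Theorem 11 |
| Unconditional LB, every pattern | $\rho\ge cd$ for a constant $c$ | $\Omega(\rho\log q/\log n)$ | Theorem 8 |
| LB for conventional algorithms, some patterns | $d\ge\log^3n$, $\sqrt n\le\rho\le n$, $\rho=o(d\sqrt n)$ | $\Omega((d^2n\rho)^{1/3})$ | Theorem 10 |

*Table 1: Prescribed entries of $\langle n,d,n\rangle$ over a semiring with $q\le n^{O(1)}$ elements.*

For $d\le\sqrt n$ and $q=n^{\Theta(1)}$, every distribution of the whole product has complexity $\Theta(\rho)$ (Corollary 9). The bound $\Theta(d\sqrt n)$ of [12] is the value for square blocks. The value for rows is $\Theta(n)$, even when $d=1$, in line with [16, Proposition 1].

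Our main result concerns smaller demands. There, *conventional* algorithms, which only move input entries and partial sums, cannot always achieve $O(\rho)$. Nevertheless, over fields and over the Boolean semiring, and for $d\le n^{3/4}$, **every pattern with $\rho\ge\max\{\sqrt n,(d\sqrt n)^{4/5}\}$ has complexity $\rho^{1\pm o(1)}$** (Corollary 14). Thus fast matrix multiplication gives polynomial savings below the phase transition at $d=\sqrt n$, once only part of the product is needed.

We also show that over fields with at least $n$ elements, and for $2\le d\le\sqrt n$, the bound $\Omega(d\sqrt n)$ of [12] holds even if the computers divide the output *after* seeing the input (Theorem 15).

### 1.3 Techniques

**Upper bounds.** The intermediate values of a fast bilinear algorithm contribute to many entries at once. Discarding most of the entries therefore does not directly reduce communication. We get around this in three steps:

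1. We pack the rows of $A$ and the columns of $B$ into small matrices, leaving zeros at carefully chosen places.
2. We add up many products of these small matrices. The zeros are placed according to a progression-free set, so that each requested entry lands on a position where all other summands vanish. The total size of the sums is close to $n\rho$.
3. We evaluate all the small products with the same bilinear algorithm. By linearity, a computer can form the sums while the products are still encoded, so the individual products are never sent.

The encode–multiply–decode scheme comes from [7, 16]. The arrangement of zeros is the Ruzsa–Szemerédi construction [18] applied to Behrend's sets [5]. Related sets were used to remove unwanted terms by Coppersmith and Winograd [9], and unwanted coefficients by Cohn and Umans [8].

**Lower bounds.** König's theorem shows that every request $S$ contains $\rho(S)/2$ positions with at most $d$ per row, or at most $d$ per column. The coloring lemma of [12] then places independent input values in half of these positions. For outputs chosen at run time, we construct a single input distribution that is hard for all sets at once.

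### 1.4 Discussion

**Comparison with distributed-memory algorithms.** In high-performance computing, our problem is called sampled dense-dense matrix multiplication. The term $(d^2n\rho)^{1/3}$ reflects the replication trade-off of the 2.5D algorithms of Bharadwaj, Buluç, and Demmel [6]. Apart from computing the whole product, this is the best earlier bound that we know of in our range. There are also pattern-dependent lower bounds based on hypergraph cuts [4] and on entropy [10]. These concern algorithms that form the elementary products, which the algorithm of Theorem 11 does not do. The parameter $\rho$ is a coarse version of the degree-of-freedom counts used in low-rank matrix completion [15].

**Comparison with centralized algorithms.** The algorithms of [1, 2] save arithmetic, and their requests may be part of the input. We save only communication. Our computers know the pattern and perform more arithmetic than direct evaluation would. In return, the total communication in the range of Corollary 14 is $n\rho\cdot n^{o(1)}$ messages.

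**Comparison with the supported setting.** Uniformly $\Delta$-sparse products with known support take $O(\Delta^{3/2})$ rounds [13]. That result requires sparse rows and columns in all three matrices. Our inputs are dense, and we make no uniformity assumption on the requests.

### 1.5 Open Problems for Future Work

We do not determine the complexity for $\rho<\max\{\sqrt n,(d\sqrt n)^{4/5}\}$. Can this threshold be replaced by a polynomial in $d$ alone? We also do not know whether Theorem 11 holds over all semirings, or when $S_v$ is initially known only to computer $v$.

## 2 Preliminaries

We first fix the model, and then collect the routing tools and the results that we cite.

### 2.1 Model and Problem Definitions

**Computation and communication.** There are $n$ machines with unlimited memory and computational power. In each synchronous round, a machine sends at most one message and receives at most one message. Messages have $O(\log n)$ bits.

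**Problem.** The matrices $A$ and $B$ have entries in a semiring with $0\ne1$ and with $q\le n^{O(1)}$ elements, so an element fits in a message. The semiring may depend on $n$. Machine $v$ must output $X_{ij}$ for every $(i,j)\in S_v$.

**Input and output distribution.** Every input entry is initially held by one machine, and each machine holds $O(d)$ entries. This assignment and the request pattern are known to all machines.

**Complexity.** The complexity of a pattern is the least number of rounds in which it can be solved. Our algorithms are deterministic. Our unconditional lower bounds also apply to randomized algorithms that succeed with probability at least $1/2$. Logarithms are to base two, and $n$ is sufficiently large.

### 2.2 Observations and Toolbox

A fixed set of messages in which each machine sends and receives at most $L$ can be delivered in $L$ rounds, by edge-coloring the bipartite multigraph of senders and receivers [12]. We need a version in which a value may have many receivers.

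**Lemma 1 (Multicast).** *Suppose that each machine is the source of at most $L$ values and needs at most $L$ values, and that all sources and receivers are known in advance. Then the values can be delivered in $O(L+\log n)$ rounds.*

*Proof.* For a value with $c\ge1$ receivers, take a complete binary tree with between $c$ and $2c$ leaves. Together these trees have at most $2nL/2^h$ nodes at height $h$, and their heights are at most $\lceil\log n\rceil$. Assign the nodes at height $h$ evenly, with at most $\lceil 2L/2^h\rceil$ per machine.

Sending every value to its root takes $O(L+\log n)$ rounds. Then process the heights in decreasing order. Forwarding from height $h$ takes $O(1+L/2^h)$ rounds, for a total of $O(L+\log n)$. Finally, each receiver gets the value from a separate leaf, in $O(L)$ rounds. ∎

We describe algorithms as circuits with large gates, in the spirit of [11]. A *job* reads a fixed list of values and writes a fixed number of functions of them. Its *size* is the number of values read plus the number written. A *plan* consists of a constant number of phases of jobs. Each job may read input entries and values written in earlier phases.

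**Lemma 2 (Executing a plan).** *Let $L\ge d$. Suppose that every job of a plan has size at most $L$, and that the total size is at most $nL$. In $O(L+\log n)$ rounds, we can execute the plan and deliver to each machine any $L$ prescribed values that are inputs or are written by the plan.*

*Proof.* Assign the jobs one by one to the least loaded machine. Each machine gets total size at most $2L$, so it is the source of $O(L)$ values. Apply Lemma 1 before each phase and once at the end. ∎

**Observation 3 (Wanted positions).** For each $v$, choose sets $U_v,V_v$ attaining the minimum in $\rho(S_v)$, and let

$$W=\bigcup_v\big(S_v\setminus(U_v\times V_v)\big).$$

Then $|W|\le n\rho$. Machine $v$ can produce its output from at most $\rho$ values: the rows $U_v$ of $A$, the columns $V_v$ of $B$, and the entries of $X$ in $S_v\setminus(U_v\times V_v)$. Hence a plan that writes $X_{ij}$ for all $(i,j)\in W$, and satisfies Lemma 2 with parameter $L$, solves the pattern in $O(\rho+L+\log n)$ rounds.

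**Theorem 4 (Rectangular matrix multiplication [3, Theorem 1.2], [19]).** *Let $b=\lceil\sqrt N\rceil$. Over every field $\mathbb F$, there are $R\le N^{2+o(1)}$ pairs of linear forms $\varphi_r,\psi_r$ and matrices $C_r\in\mathbb F^{N\times N}$ such that*

$$PQ=\sum_{r=1}^R\varphi_r(P)\,\psi_r(Q)\,C_r\qquad\text{for all }P\in\mathbb F^{N\times b},\ Q\in\mathbb F^{b\times N}.$$

The cited result is for a fixed field, but the $o(1)$ term can be taken independent of the field. Indeed, fix $\varepsilon>0$. Over $\mathbb Q$, some product $\langle m^2,m,m^2\rangle$ with $m\ge2$ has such an identity with at most $m^{4+\varepsilon}$ terms. This identity is valid in all but finitely many characteristics. For each exceptional characteristic, take a corresponding identity over its prime field. Tensor powers of these finitely many identities give $R=O_\varepsilon(N^{2+\varepsilon})$ over all fields.

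**Lemma 5 (Behrend [5]).** *There is a set $\Lambda\subseteq\mathbb Z_N$ of size $N^{1-o(1)}$ in which $\lambda+\lambda'=2\lambda''$ holds only if $\lambda=\lambda'=\lambda''$.*

This is Behrend's set of integers, taken inside $[0,N/2)$ so that sums do not wrap around.

Finally, we use the following form of the Chernoff bound. If $Y$ is a sum of independent random variables with values in $[0,\beta]$, then for $t>0$,

$$\Pr\big[Y\ge 6\,\mathbb E[Y]+\beta t\big]\le2^{-t}.\tag{1}$$

## 3 Prescribed Entries over Semirings

### 3.1 Upper Bound for Semirings

**Theorem 6.** *Over any semiring, a pattern with demand $\rho$ can be solved in $O(s+(d^2ns)^{1/3})$ rounds, where $s=\max\{\rho,\lceil\sqrt n\rceil\}$.*

*Proof.* Take $W$ from Observation 3, so that $|W|\le ns$. Let $g=\lceil(d\sqrt n/s)^{2/3}\rceil$, and note that $1\le g\le d$.

Divide $X$ into $O(n/g)$ blocks with sides $O(\sqrt{gn})$. Within each block, cut $W$ into as few chunks of at most $gs$ positions as possible. There are $O(n/g)$ chunks in total. Also divide $[d]$ into $g$ intervals of length $O(d/g)$.

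The first phase has a job for each chunk and each interval. It reads the relevant parts of $A$ and $B$, and writes one partial sum for each position of the chunk. There are $O(n)$ jobs. By the choice of $g$, each has size $O(d\sqrt{n/g}+gs)=O(gs)$.

The second phase has a job of size $g+1$ for each position of $W$, which adds up its partial sums. Since $gs\ge d\sqrt{n/g}\ge d$, Observation 3 applies with $L=O(gs)=O(s+(d^2ns)^{1/3})$. ∎

### 3.2 Unconditional Lower Bound for Semirings

**Lemma 7 (Thin subsets).** *Every $S\subseteq[n]\times[n]$ has a subset of size at least $\rho(S)/2$ that has at most $d$ positions in every row, or at most $d$ positions in every column.*

*Proof.* Create $d$ slots for each row and $d$ slots for each column. Form a bipartite graph by joining each $(i,j)\in S$ to all slots of row $i$ and all slots of column $j$.

Consider a vertex cover. Let $U$ and $V$ be the sets of rows and columns all of whose slots are in the cover. A position outside $U\times V$ has a neighbor outside the cover, so the position itself is in the cover. The cover thus has size at least $d(|U|+|V|)+|S\setminus(U\times V)|\ge\rho(S)$.

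By König's theorem, there is a matching of size at least $\rho(S)$. At least half of it uses row slots, or at least half uses column slots. Take the positions in that half. ∎

The *view* of a machine consists of its input and, for each round, either silence or the sender and contents of the message received. After $T$ rounds, a machine has at most $q^{O(d)}n^{O(T)}$ possible views. Once the random bits of the algorithm are fixed, the view determines the output.

**Theorem 8.** *There is a constant $c$ such that, over any semiring with $q$ elements, every pattern with $\rho\ge cd$ requires $\Omega(\rho\log q/\log n)$ rounds.*

*Proof.* Choose $v$ with $\rho(S_v)=\rho$, and let $S'\subseteq S_v$ be given by Lemma 7. Assume that $S'$ has at most $d$ positions per row. In the other case, exchange the roles of $A$ and $B$.

We follow the distinct-neighbor coloring argument of [12]. Choose $\chi\colon[n]\to[d]$ uniformly at random. If a row has $t\le d$ positions in $S'$, the expected number of distinct colors on their columns is at least $t-\binom t2/d\ge t/2$. Hence for some $\chi$, there are at least $\rho/4$ distinct pairs $(i,\chi(j))$ with $(i,j)\in S'$.

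Let column $j$ of $B$ be the unit vector with a one in row $\chi(j)$, and let $A$ be uniformly random. Then $X_{ij}=A_{i,\chi(j)}$. Any fixed output of machine $v$ is therefore correct with probability at most $q^{-\rho/4}$. A union bound over the views shows that a successful $T$-round algorithm satisfies

$$q^{O(d)}\,n^{O(T)}\,q^{-\rho/4}\ge1/2.$$

The claim follows if $c$ is large enough. ∎

**Corollary 9.** *Over a semiring with $n^{\Theta(1)}$ elements, every pattern with $\rho\ge d\sqrt n/2$ has complexity $\Theta(\rho)$. If $d\le\sqrt n$, this includes every pattern in which each position is requested by some machine.*

*Proof.* The first claim follows from Theorems 6 and 8. For the second, some request has $|S_v|\ge n$. For any $U$ and $V$, either $|S_v\setminus(U\times V)|\ge n/2$, or $|U||V|\ge n/2$ and hence $|U|+|V|\ge\sqrt n$. Thus $\rho\ge\min\{n/2,d\sqrt n\}\ge d\sqrt n/2$. ∎

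### 3.3 Lower Bound for Conventional Algorithms

Call an algorithm *conventional* if it has two properties. First, it obtains each requested $X_{ij}$ by adding the products $A_{ik}B_{kj}$, each formed at a machine that holds both factors. Second, each message carries $O(1)$ values, and each value is an input entry or a partial sum of a single $X_{ij}$.

The following argument is a sparse version of the counting in [14].

**Theorem 10.** *Let $d\ge\log^3n$, $\sqrt n\le s\le n$, and $s=o(d\sqrt n)$. There is a pattern in which machine $i$ requests $\Theta(s)$ entries of row $i$, so that $\rho=\Theta(s)$, and for which every conventional algorithm needs $\Omega((d^2ns)^{1/3})$ rounds.*

*Proof.* Put each position $(i,j)$ into $S_i$ independently with probability $p=s/n$. With high probability, every $S_i$ has size $\Theta(s)$. Apply (1) with $t=3(|U|+|V|)\log n$ and take a union bound. With high probability, every rectangle $U\times V$ then contains

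$$O\big(p|U||V|+(|U|+|V|)\log n\big)$$

requested positions. Fix a pattern with both properties.

In $T$ rounds, a machine sees at most $H$ input entries and contributes to at most $H$ entries of $X$, for some $H=O(T+s+d)$. Suppose that it sees $h_k$ entries in column $k$ of $A$ and row $k$ of $B$ together. The number of useful products that it forms with middle index $k$ is at most

$$\min\big\{H,\ O(ph_k^2+h_k\log n)\big\}=O\big(h_k\sqrt{pH}+h_k\log n\big).$$

Since $\sum_kh_k\le H$, it forms $O(H^{3/2}\sqrt p+H\log n)$ useful products in all.

Some machine must form $\Omega(sd)$ of them. Therefore $H=\Omega(\min\{(d^2ns)^{1/3},\,sd/\log n\})$. The first term is the minimum, because $s^2d\ge n\log^3n$. Our assumptions also give $s+d=o((d^2ns)^{1/3})$, so the same lower bound holds for $T$. ∎

## 4 Prescribed Entries over Fields

### 4.1 Upper Bound for Fields

**Theorem 11.** *Let $d\le n^{3/4}$. Over any field with at most $n^{O(1)}$ elements, and over the Boolean semiring, every pattern with demand $\rho$ can be solved in*

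$$\big(\rho+\sqrt n+(d\sqrt n)^{4/5}\big)\,n^{o(1)}$$

*rounds.*

A Boolean product can be read off from the product over $\mathbb F_p$ for a prime $d<p\le2d$, so we only consider fields. Take $W$ from Observation 3, and set

$$s=\min\Big\{n,\ \big\lceil\max\{\rho,\sqrt n,(d\sqrt n)^{4/5}\}\big\rceil\Big\}.$$

Since $d\le n^{3/4}$ and $|W|\le\min\{n\rho,n^2\}$, we have

$$\sqrt n\le s\le n,\qquad d\sqrt n\le s^{5/4},\qquad |W|\le ns.\tag{2}$$

In particular, $s\ge d$. We will construct a plan that writes the entries in $W$ using $n^{1+o(1)}$ jobs, each of size at most $s\,n^{o(1)}$. All choices below depend only on the pattern, so every machine can make them in the same way without communication.

**Step 1: Bounding the degrees.** Replace a row that contains $w$ positions of $W$ by $\lceil w/s\rceil$ copies, and give each copy at most $s$ of these positions. Then do the same for the columns. We obtain at most $2n$ rows and at most $2n$ columns, each containing at most $s$ positions of $W$. A job that needs a copied row of $A$ or column of $B$ simply reads the original.

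**Step 2: Assigning addresses.** Let $N=\lceil\sqrt s\rceil$ and $\tau=\lceil\sqrt{n/s}\rceil$, and take $\Lambda\subseteq\mathbb Z_N$ from Lemma 5. An *address* is an element of $[\tau]\times\mathbb Z_N\times\Lambda$. The number $M$ of addresses satisfies $\sqrt{ns}\,n^{-o(1)}\le M\le8n$.

**Lemma 12.** *We can give every row and every column an address so that the following hold.*

1. *Each address is given to at most $\mu$ rows and at most $\mu$ columns, where $\mu=\sqrt{n/s}\,n^{o(1)}$.*
2. *For each ordered pair of addresses, at most $n^{o(1)}$ positions of $W$ have these as their row address and column address.*

*Proof.* Choose all addresses independently and uniformly. We apply (1) with $t=4\log n$ to $O(n^2)$ sums, so all of the following bounds hold together with high probability.

Each address gets $O(n/M+\log n)$ rows and columns, which gives the first claim.

For a column $j$ and an address $a$, let $w_{a,j}$ be the number of positions $(i,j)\in W$ whose row has address $a$. Its expectation is at most $s/M\le n^{o(1)}$. Hence all $w_{a,j}$ are at most some $\beta=n^{o(1)}$.

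Now fix row addresses that satisfy these bounds. The number of positions with address pair $(a,a')$ is the sum of $w_{a,j}$ over the columns $j$ that receive address $a'$. This is a sum of independent variables in $[0,\beta]$. Its expectation is at most $\mu s/M\le n^{o(1)}$, so (1) gives the second claim. ∎

Split $W$ into $n^{o(1)}$ parts, each with at most one position per pair of addresses. Split each part further according to the $[\tau]$-coordinates of the two addresses. This gives $(n/s)\,n^{o(1)}$ *subproblems*.

Fix one subproblem $W'$, and consider only the rows and columns that occur in it. Number the rows that share an address by distinct elements of $[\mu]$, and do the same for the columns. We are now in the following situation:

- Each row $i$ is identified by a triple $(x_i,\lambda_i,e_i)\in\mathbb Z_N\times\Lambda\times[\mu]$.
- Each column $j$ is identified by a triple $(y_j,\kappa_j,f_j)\in\mathbb Z_N\times\Lambda\times[\mu]$.
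- A position $(i,j)\in W'$ is determined by $(x_i,\lambda_i,y_j,\kappa_j)$ alone.

**Step 3: Superposing products.** Let $b=\lceil\sqrt N\rceil$. Cut the inner dimension into $\ell=\lceil d/b\rceil$ slices of width $b$, padding with zeros. Write $A_i^{(k)}$ for slice $k$ of row $i$ of $A$, and $B_j^{(k)}$ for slice $k$ of column $j$ of $B$. Then $X_{ij}=\sum_{k=1}^\ell A_i^{(k)}B_j^{(k)}$.

For $u\in\mathbb Z_N$, $e\in[\mu]$, and $k\in[\ell]$, define an $N\times b$ matrix $P_{u,e,k}$ with rows indexed by $\mathbb Z_N$:

$$\text{row }x\text{ of }P_{u,e,k}=\begin{cases}A_i^{(k)}&\text{if some row }i\text{ has }(x_i,\lambda_i,e_i)=(x,\,u-x,\,e),\\0&\text{otherwise.}\end{cases}$$

Note that row $x$ is zero unless $u-x\in\Lambda$. Define the $b\times N$ matrices $Q_{w,f,k}$ in the same way. Column $y$ of $Q_{w,f,k}$ is $B_j^{(k)}$ if some column $j$ has $(y_j,\kappa_j,f_j)=(y,w-y,f)$, and it is zero otherwise.

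These matrices group the rows by the *sum* $x_i+\lambda_i$. We group the wanted positions by the *difference*. For $u',w'\in\mathbb Z_N$, let

$$W'_{u',w'}=\{(i,j)\in W' : x_i-\lambda_i=u',\ y_j-\kappa_j=w'\},$$

and define the $N\times N$ matrix

$$Z_{u',w'}=\sum_{(i,j)\in W'_{u',w'}}\ \sum_{k=1}^{\ell}P_{x_i+\lambda_i,\,e_i,\,k}\;Q_{y_j+\kappa_j,\,f_j,\,k}.\tag{3}$$

**Lemma 13 (No interference).** *If $(i,j)\in W'_{u',w'}$, then the entry of $Z_{u',w'}$ in row $x_i$ and column $y_j$ is $X_{ij}$.*

*Proof.* Suppose that a position $(i^*,j^*)\in W'_{u',w'}$ makes a nonzero contribution to this entry in (3). Then row $x_i$ of $P_{x_{i^*}+\lambda_{i^*},\,e_{i^*},\,k}$ is nonzero for some $k$. Hence there is a $\lambda\in\Lambda$ with

$$x_i+\lambda=x_{i^*}+\lambda_{i^*}.$$

Both positions lie in $W'_{u',w'}$, so we also have

$$x_i-\lambda_i=x_{i^*}-\lambda_{i^*}.$$

Subtracting gives $\lambda+\lambda_i=2\lambda_{i^*}$. By Lemma 5, $\lambda_{i^*}=\lambda_i$, and therefore $x_{i^*}=x_i$. The same argument for the columns gives $\kappa_{j^*}=\kappa_j$ and $y_{j^*}=y_j$. These four coordinates determine a position of $W'$, so $(i^*,j^*)=(i,j)$.

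The contribution of $(i,j)$ itself is $\sum_kA_i^{(k)}B_j^{(k)}=X_{ij}$. ∎

**Step 4: Evaluating the sums.** Apply the identity of Theorem 4 to every product in (3), and exchange the order of summation. We get

$$Z_{u',w'}=\sum_{r=1}^Rz_{r,u',w'}\,C_r,\tag{4}$$

where

$$z_{r,u',w'}=\sum_{(i,j)\in W'_{u',w'}}\ \sum_{k=1}^{\ell}\varphi_r(P_{x_i+\lambda_i,\,e_i,\,k})\;\psi_r(Q_{y_j+\kappa_j,\,f_j,\,k}).\tag{5}$$

There are $K=N\mu\ell$ matrices $P$, and equally many matrices $Q$. The plan for the subproblem has three phases.

1. *Encoding.* There is one job for each matrix $P$ or $Q$. It reads at most $Nb$ input entries, and writes the $R$ values $\varphi_r(P)$ or $\psi_r(Q)$.
2. *Multiplication.* There is one job for each $r\in[R]$. It reads the $2K$ encoded values with index $r$. Using (5) and its knowledge of $W'$, it writes the $N^2$ values $z_{r,u',w'}$.
3. *Decoding.* There is one job for each pair $(u',w')$. It reads the $R$ values $z_{r,u',w'}$ and computes $Z_{u',w'}$ by (4). Using Lemma 13, it writes $X_{ij}$ for all $(i,j)\in W'_{u',w'}$. These positions have distinct pairs $(x_i,y_j)$, so there are at most $N^2$ of them.

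*Proof of Theorem 11.* We have $Nb\le N^2=O(s)$ and $R\le s\,n^{o(1)}$. Since $b\ge s^{1/4}$, the inequalities (2) give

$$K\le\sqrt s\cdot\sqrt{\frac ns}\cdot\Big(1+\frac d{s^{1/4}}\Big)\,n^{o(1)}=\Big(\sqrt n+\frac{d\sqrt n}{s^{1/4}}\Big)\,n^{o(1)}\le s\,n^{o(1)}.$$

A subproblem thus uses $2K+R+N^2\le s\,n^{o(1)}$ jobs, each of size at most $s\,n^{o(1)}$. Put the jobs of all $(n/s)\,n^{o(1)}$ subproblems into one three-phase plan. It has $n^{1+o(1)}$ jobs, so Observation 3 applies with $L=s\,n^{o(1)}$. The pattern is solved in $O(\rho)+s\,n^{o(1)}$ rounds. ∎

The polynomial saving does not depend on the newest exponents. Suppose that Theorem 4 is replaced by the same statement for $b=\lceil N^a\rceil$, where $0<a\le1/2$. The proof then works for $d\le n^{(1+a)/2}$, with $2/(2+a)$ in place of $4/5$. The earlier value $a=0.321$ [20] gives the exponent $0.862$.

**Corollary 14.** *Let $d\le n^{3/4}$. Over any field with at most $n^{O(1)}$ elements, and over the Boolean semiring, every pattern with $\rho\ge\max\{\sqrt n,(d\sqrt n)^{4/5}\}$ has complexity between $\Omega(\rho/\log n)$ and $\rho^{1+o(1)}$.*

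*Proof.* The upper bound is Theorem 11. Theorem 8 gives the lower bound, since $\rho/d\ge(n^2/d)^{1/5}\ge n^{1/5}$. ∎

### 4.2 Unconditional Lower Bound for Outputs Chosen at Run Time

The hard input in Theorem 8 is built for a known request, as it is in [12]. This leaves open whether machines could do better by reporting the entries that happen to be easy for the given input. Over large fields, they cannot.

**Theorem 15.** *Let $d\ge2$, and let $\mathbb F$ be a field with $n\le q\le n^{O(1)}$ elements. There are an input distribution and a constant $C$ with the following property. Suppose that after $T$ rounds, each machine reports a set $S$ of positions of its own choice, together with values for them. Then with probability at least $1-1/n$, every report whose values are all correct has $\rho(S)<C(T+d)$.*

*In particular, if $d\le\sqrt n$ and every entry must be reported by some machine, then $T=\Omega(d\sqrt n)$.*

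*Proof.* Let $d'=\lfloor d/2\rfloor\ge d/3$. Let $G$ be a $d'\times n$ Vandermonde matrix on distinct elements of $\mathbb F$, so that any $d'$ of its columns are linearly independent. Choose $A'\in\mathbb F^{n\times d'}$ and $B'\in\mathbb F^{d'\times n}$ uniformly at random. Padding with zeros if $d$ is odd, set

$$A=\begin{bmatrix}A'&G^{\mathsf T}\end{bmatrix},\qquad B=\begin{bmatrix}G\\B'\end{bmatrix},\qquad\text{so that}\qquad X=A'G+G^{\mathsf T}B'.$$

Fix a report with position set $S$. Take the subset given by Lemma 7, and assume that it has at most $d$ positions per row. Keeping up to $d'$ positions in each row leaves at least $\rho(S)/6$ positions. Conditioned on $B'$, the entries of $X$ in these positions are independent and uniform. The case of columns is symmetric, with conditioning on $A'$. In both cases, the report is correct with probability at most $q^{-\rho(S)/6}$.

Fix the random bits of the algorithm. Over all machines and all views, at most $n\cdot q^{O(d)}n^{O(T)}=n^{O(T+d)}$ reports are possible. The probability that one of them is correct and has $\rho(S)\ge C(T+d)$ is at most

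$$n^{O(T+d)}\cdot n^{-C(T+d)/6},$$

which is at most $1/n$ for large enough $C$.

If all entries are reported, some machine reports at least $n$ of them. For $d\le\sqrt n$, its set has $\rho(S)\ge d\sqrt n/2$, as in the proof of Corollary 9. Hence $C(T+d)>d\sqrt n/2$, which gives $T=\Omega(d\sqrt n)$. ∎
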